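\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\title{Nested metric projections and the alternating projection method in $L_p$-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} We determine all closed subspaces $L\subset M$ of $L_p(\mu)$, $1<p<\infty$, $p\neq2$, whose metric projections satisfy $P_LP_M=P_L$. Apart from two trivial summands, this identity for a single $M$ forces $P_L$ to be linear. In $\ell_p^n$ it is enough that $P_Lx$ be a function of $P_Mx$ on a set of positive measure. This strengthens the description of the subspaces of $\ell_p^n$ with linear metric projection given by C.~Bargetz and F.~Luggin. As an application we list the pairs of subspaces of $L_p(\mu)$ with closed sum for which alternating projections, taken in both orders, always find the nearest point of the intersection. For every other pair in $\ell_p^n$, the initial points for which both orders succeed form a null set.\\[2mm]
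\noindent\textbf{Keywords.} Metric projection, $L_p$-space, nested subspaces, alternating projections\\[2mm]
\noindent\textbf{Mathematics Subject Classifications (2020).} 41A65, 46E30, 47J26
\end{abstract}

\section{Introduction}

Let $M$ be a closed subspace of a real, reflexive and strictly convex Banach space $X$. The \emph{metric projection} $P_M$ assigns to $x\in X$ the unique point $P_Mx\in M$ with
\[
\|x-P_Mx\|=d(x,M).
\]
If $N$ is a second closed subspace, the alternating projection method produces from $x$ the sequence
\begin{equation}\label{eq:orbit}
P_Nx,\quad P_MP_Nx,\quad P_NP_MP_Nx,\quad\ldots
\end{equation}
We write $G_{M,N}$ for the set of all $x$ for which this sequence converges in norm to $P_{M\cap N}x$. The set $G_{N,M}$ belongs to the opposite order.

By a theorem of J.~von Neumann~\cite{vN}, we always have $G_{M,N}=X$ in a Hilbert space. In~\cite{Stiles}, W.~Stiles proved that from dimension three on no other space has this property, although in a smooth and strictly convex space of finite dimension the sequence~\eqref{eq:orbit} always has a limit in $M\cap N$. Convergence results in infinite dimensions were obtained by B.~Atlestam and F.~Sullivan in~\cite{AS}.

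In~\cite{BL}, C.~Bargetz and F.~Luggin studied individual pairs in smooth and strictly convex spaces of finite dimension. With $L=M\cap N$, their Theorem~2.9 says that $G_{M,N}=G_{N,M}=X$ precisely when
\begin{equation}\label{eq:tower}
P_LP_M=P_L
\end{equation}
and $P_LP_N=P_L$. Both identities hold if $P_L$ is linear. Their Theorem~3.5 states that for $L\subset\ell_p^n$, $p\neq2$, the map $P_L$ is linear exactly when $L$ has a spanning set of vectors with at most two nonzero entries. They deduce that this sufficient condition almost surely fails for two random planes in $\ell_p^3$. They also construct a norm on $\R^3$ and two planes for which $G_{M,N}\cap G_{N,M}$ and its complement both have interior points.

Linear metric projections in $L_p$ have a longer history. In~\cite{Ando}, T.~And\^o described the contractive projections of $L_p$, which are the maps $\Id-P_L$ with $P_L$ linear, see also~\cite{BernauLacey}. F.~Deutsch~\cite{Deutsch} characterised the lines in $\ell_p$, and P.-K.~Lin~\cite{Lin} the finite dimensional subspaces of $L_p$, which have a linear metric projection. All these descriptions assume that $P_L$ is linear on the whole space, and this implies~\eqref{eq:tower} for \emph{every} $M\supset L$ at \emph{every} point. We are therefore led to ask:
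\begin{enumerate}[(i)]
\item What does~\eqref{eq:tower} imply if it is known for just one subspace $M\supset L$?
\item Does the conclusion persist if~\eqref{eq:tower} is known only on a small set of points?
\item Which pairs satisfy $G_{M,N}=G_{N,M}=X$, and how large can $G_{M,N}\cap G_{N,M}$ be for the remaining ones?
\end{enumerate}

In Section~2 we settle the first question for arbitrary closed subspaces of $L_p(\mu)$. Theorem~\ref{thm:main} shows that~\eqref{eq:tower} holds if and only if $L$ and $M$ decompose along three disjoint parts of the measure space: on the first $P_L$ is linear, on the second $M=L$, and on the third $M$ is the whole space.

In Section~3 we answer the second question for $\ell_p^n$. By Theorem~\ref{thm:local}, the same decomposition exists as soon as $P_Mx$ determines $P_Lx$ on a set of positive measure, and the first summand of $L$ is then spanned by vectors with at most two nonzero entries. A consequence is that Theorem~3.5 of~\cite{BL} remains true if $P_L$ is only assumed to be affine on a set of positive measure, or even constant in one suitable direction on such a set.

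Section~4 treats the third question. We give an explicit list of the pairs in $L_p(\mu)$ with closed sum for which $G_{M,N}=G_{N,M}=X$, and we show that in $\ell_p^n$ the set $G_{M,N}\cap G_{N,M}$ is either everything or null. An example shows that this alternative can fail for $G_{M,N}$ alone. Finally, for random proper subspaces of $\ell_p^n$ whose dimensions force a nontrivial intersection, each order misses $P_{M\cap N}x$ for almost every~$x$.

\section{Characterisation of the nested subspaces of $L_p$ with $P_LP_M=P_L$}

From now on $1<p<\infty$, $p\neq2$, $q=p/(p-1)$, and $X$ is the real space $L_p(\mu)$ over a $\sigma$-finite measure space $(\Omega,\mu)$. Subsets of $\Omega$ and functions on $\Omega$ are measurable and are considered modulo null sets. The functions
\[
\phi(t)=\sign(t)|t|^{p-1}\qquad\text{and}\qquad\psi(t)=\sign(t)|t|^{q-1}
\]
are multiplicative and inverse to each other. Acting pointwise, they give homeomorphisms between $L_p(\mu)$ and $L_q(\mu)$ which are uniformly continuous on bounded sets.

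Let $L\subset X$ be a closed subspace with annihilator $L^\perp\subset L_q(\mu)$. Differentiating the convex functions $t\mapsto\|x-tl\|^p$ gives
\[
K_L:=\ker P_L=\Big\{x\in X\colon\int l\,\phi(x)\,d\mu=0\text{ for all }l\in L\Big\}=\psi(L^\perp).
\]
Thus $K_L$ is closed and invariant under multiplication by real numbers, and $L\subset M$ implies $K_M\subset K_L$. Each $x\in X$ has exactly one representation $x=l+k$ with $l\in L$ and $k\in K_L$, namely the one with $l=P_Lx$. The map $P_L$ is continuous, and it is linear if and only if $K_L$ is a linear subspace, see~\cite[Lemma~3.3]{BL}.

For a set $Y$ of functions and $E\subset\Omega$ we put $Y_E=\{\one_Ey\colon y\in Y\}$. By $\supp Y$ we denote the essential union of the sets $\{y\neq0\}$, $y\in Y$. It is the union of countably many of them. We say that $E$ \emph{splits} $L$ if $L_E\subset L$. This is equivalent to $(L^\perp)_E\subset L^\perp$ and hence to $(K_L)_E\subset K_L$. The sets which split $L$ form an algebra. For such a set we have $P_L(\one_Ex)=\one_EP_Lx$, and the restriction of $P_L$ to $X_E$ is the metric projection onto $L_E$, with kernel $(K_L)_E$.

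The first lemma is a variant of the equivalence of (ii) and (iii) in~\cite[Theorem~2.9]{BL}.

\begin{lemma}\label{lem:sum}
Let $L\subset M$ be closed subspaces and $A=M\cap K_L$. Then $M=L+A$, and $P_LP_M=P_L$ if and only if $A+K_M\subset K_L$. In this case $K_L=A+K_M$.
\end{lemma}

\begin{proof}
For $m\in M$ we have $m-P_Lm\in A$, so $M=L+A$ and $X=L+A+K_M$. If $x=l+a+k$ with $l\in L$, $a\in A$ and $k\in K_M$, then $P_LP_Mx=l$, while $P_Lx=l$ if and only if $a+k\in K_L$. This proves the equivalence. If these conditions hold and $x\in K_L$, then $l=P_Lx=0$.
\end{proof}

In all partitions below, some of the parts may be empty.

\begin{theorem}\label{thm:main}
For closed subspaces $L\subset M$ of $X=L_p(\mu)$ the following two conditions are equivalent.
\begin{enumerate}[(i)]
\item $P_LP_M=P_L$.
\item There is a partition $\Omega=\Omega_0\cup\Omega_1\cup\Omega_2$ into sets splitting both $L$ and $M$ such that
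\[
P_L\text{ is linear on }X_{\Omega_0},\qquad M_{\Omega_1}=L_{\Omega_1},\qquad M_{\Omega_2}=X_{\Omega_2}.
\]
\end{enumerate}
In particular, if only $\emptyset$ and $\Omega$ split $L$, then $P_L$ is linear as soon as \textup{(i)} holds for one subspace $M$ different from $L$ and $X$.
\end{theorem}

We prepare the proof with three lemmas. In all of them we assume~(i) and write
\[
A=M\cap K_L\qquad\text{and}\qquad S=\supp K_M=\supp M^\perp .
\]
Then $K_L=A+K_M$ and $X_{\Omega\setminus S}\subset M$, so $S$ splits $M$. The aim is to find a set $\Omega_0\subset S$ such that
\begin{equation}\label{eq:goal}
A_{S\setminus\Omega_0}=\{0\}\qquad\text{and}\qquad(\spn K_L)_{\Omega_0}\subset K_L.
\end{equation}
Two of the devices we use, differentiation of $\phi$ and division by a function of maximal support, are familiar from the theory of contractive projections~\cite{Ando,BernauLacey}.

\begin{lemma}\label{lem:large}
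If $p>2$, there is a set $\Omega_0\subset S$ satisfying~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
For $Z\subset X$ consider the linear subspace
\[
H(Z)=\Big\{y\in X\colon\int l\,y\,|z|^{p-2}\,d\mu=0\text{ for all }l\in L,\ z\in Z\Big\}.
\]
The integrals exist by H\"older's inequality. Whether $y$ belongs to $H(Z)$ depends only on the restriction of $y$ to $\supp Z$. We make two observations.
\begin{enumerate}[(a)]
\item If $z+\R y\subset K_L$ for all $z\in Z$, then $y\in H(Z)$.
\item If $y\in H(Z)$ vanishes outside $\supp Z$ and $y-P_Ly\in H(Z)$, then $y\in K_L$.
\end{enumerate}
For (a), differentiate $\int l\,\phi(z+ty)\,d\mu=0$ at $t=0$. This is allowed, since for $|t|\leq1$ the derivative of the integrand is dominated by $(p-1)|l|(|z|+|y|)^{p-1}$. In (b), the function $l=P_Ly$ lies in $L\cap H(Z)$. Hence $\int l^2|z|^{p-2}\,d\mu=0$ for all $z\in Z$, and $l$ vanishes on $\supp Z$. It follows that $\|y\|^p\geq\|y-l\|^p=\|y\|^p+\|l\|^p$, so $l=0$.

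By (a) we have $A\subset H(K_M)$. Let $B=(\spn A)_S$. Every $y\in B$ belongs to $H(K_M)$ and to $M$, and therefore $y-P_Ly\in A\subset H(K_M)$. By (b), $y\in K_L$. So the linear space $B$ is contained in $A$. The set $\Omega_0=\supp B\subset S$ satisfies the first half of~\eqref{eq:goal}.

Now let $x=a+k\in K_L$ with $a\in A$ and $k\in K_M$. For $b\in B$ and $t\in\R$ we have
\[
b+t\one_Sx=(b+t\one_Sa)+tk\in B+K_M\subset K_L .
\]
By (a), $\one_Sx\in H(B)$, and hence $x\in H(B)$. Thus $K_L\subset H(B)$. Consequently (b), with $Z=B$, applies to every $y\in(\spn K_L)_{\Omega_0}$, which gives the second half of~\eqref{eq:goal}.
\end{proof}

For $p<2$ the integrals above may diverge. We use instead the Fourier analytic argument behind the equimeasurability theorem of A.~I.~Plotkin~\cite{Plotkin} and W.~Rudin~\cite{Rudin}, see~\cite{KK} for an account.

\begin{lemma}\label{lem:fourier}
Let $p<2$, $a\in A$ and $l\in L$. Denote by $\mathcal F_a$ the $\sigma$-algebra on $\{a\neq0\}$ generated by the functions $k/a$, $k\in K_M$. Then the finite signed measure $d\sigma=l\,\phi(a)\,d\mu$ on $\{a\neq 0\}$ vanishes on $\mathcal F_a$.
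\end{lemma}

\begin{proof}
Fix $k\in K_M$ and let $\nu$ be the image of $\sigma$ under $k/a$. Then $\int|s|^{p-1}\,d|\nu|(s)\leq\int|l||k|^{p-1}\,d\mu<\infty$. Since $k+ta\in K_L$ for all $t\in\R$, the integral
\[
\int_\R\phi(s+t)\,d\nu(s)=\int_{\{a\neq0\}}l\,\phi(k+ta)\,d\mu=-\int_{\{a=0\}}l\,\phi(k)\,d\mu
\]
does not depend on $t$. Let $\eta$ be a Schwartz function. We multiply by $\eta'(-t)$ and integrate over $t$. Fubini's theorem and integration by parts yield
\[
\int_\R\big(|\cdot|^{p-2}*\eta\big)\,d\nu=0 .
\]
As $-1<p-2<0$, the Fourier transform of $|\cdot|^{p-2}$ is a nonzero multiple of $|\cdot|^{1-p}$. So every function whose Fourier transform lies in $C_c^\infty(\R\setminus\{0\})$ is of the form $|\cdot|^{p-2}*\eta$. Hence the continuous function $\hat\nu$ vanishes on $\R\setminus\{0\}$, and $\nu=0$.

Integrating $\exp(i\phi(s))$ against $\nu$, and letting $k$ vary, we obtain
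\[
\int\exp\big(iv/\phi(a)\big)\,d\sigma=0\qquad\text{for all }v\in M^\perp .
\]
Now $M^\perp$ is a linear space. For $v_1,\dots,v_r\in M^\perp$, the image of $\sigma$ under the map $(v_j/\phi(a))_{j=1}^r$ therefore has Fourier transform zero, so it is zero. The preimages of Borel sets under all such maps form an algebra which generates $\mathcal F_a$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:small}
If $p<2$, there is a set $\Omega_0\subset S$ satisfying~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
We may assume $M\neq X$, since otherwise $S=\emptyset$. Choose unit vectors $v_j\in M^\perp$, $j\geq 1$, with $\bigcup_j\{v_j\neq0\}=S$. If $t_j$ are independent and uniformly distributed on $[0,1]$, then by Fubini's theorem $v_0=\sum_j2^{-j}t_jv_j$ almost surely satisfies $\{v_0\neq0\}=S$. Fix such a $v_0\in M^\perp$ and let $k_0=\psi(v_0)\in K_M$. Functions on $S$ are extended to $\Omega$ by zero.

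Let $\Sigma$ be the $\sigma$-algebra on $S$ generated by the functions $k/k_0$, $k\in K_M$. For $a\in A$ let $\Sigma_a$ be generated by $\Sigma$ and $a/k_0$. Put
\[
\mathcal U=\{f\in L_\infty(S)\colon fgv_0\in L^\perp\text{ for all }g\in L_\infty(S,\Sigma)\}.
\]
This linear space is invariant under multiplication by $L_\infty(S,\Sigma)$. It is also closed under almost everywhere convergence of uniformly bounded sequences. We write $\tau_c(t)=\max\{-c,\min\{t,c\}\}$.

\emph{Step 1. If $a\in A$ and $f\in L_\infty(S,\Sigma_a)$ vanishes on $\{a=0\}$, then $f\in\mathcal U$.}
The set $S\cap\{a\neq0\}=\{k_0/a\neq0\}$ belongs to $\mathcal F_a$, and on it the functions $a/k_0$ and $k/k_0=(k/a)(a/k_0)$ are $\mathcal F_a$-measurable. Hence $fv_0/\phi(a)$ is $\mathcal F_a$-measurable on $\{a\neq0\}$. For $l\in L$ and $\sigma$ as in Lemma~\ref{lem:fourier}, this function is $|\sigma|$-integrable because $lv_0\in L_1(\mu)$. So
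\[
\int lfv_0\,d\mu=\int\frac{fv_0}{\phi(a)}\,d\sigma=0 .
\]
The same applies to $fg$ for every $g\in L_\infty(S,\Sigma)$.

\emph{Step 2. $\mathcal U$ is an algebra.}
Let $f\in\mathcal U$. Then $\psi(f)k_0=\psi(fv_0)\in K_L$, so $\psi(f)k_0=a+k$ for some $a\in A$ and $k\in K_M$. Thus $f=\phi(a/k_0+k/k_0)$ on $S$, and $f$ is $\Sigma_a$-measurable. With $c=\|f\|_\infty$, the function $g=\tau_c(\phi(k/k_0))$ belongs to $L_\infty(S,\Sigma)$ and agrees with $f$ on $S\cap\{a=0\}$. By Step~1 we have $f(f-g)\in\mathcal U$. Since also $fg\in\mathcal U$, we get $f^2\in\mathcal U$. Polarisation gives the claim.

\emph{Step 3. The set $\Omega_0=\supp\mathcal U$ satisfies~\eqref{eq:goal}.}
By Step~2 and the Weierstrass theorem, $h(f)\in\mathcal U$ whenever $f\in\mathcal U$ and $h$ is continuous with $h(0)=0$. Hence $\one_{\{f\neq0\}}=\lim_j|f|^{1/j}\in\mathcal U$. The family of sets with indicator function in $\mathcal U$ is closed under countable unions, so $\one_{\Omega_0}\in\mathcal U$. Taking $h=\phi$ we find $\phi(fk_0)=\phi(f)v_0\in L^\perp$ for all $f\in\mathcal U$. Therefore the closure $Y$ of $\mathcal Uk_0$ in $X$ is a linear subspace of $X_{\Omega_0}$ which is contained in $K_L$.

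For $a\in A$ we have $\tau_j(a/k_0)\in\mathcal U$ by Step~1, and for $k\in K_M$ we have $\tau_j(k/k_0)\one_{\Omega_0}\in\mathcal U$. Multiplying by $k_0$ and letting $j\to\infty$ gives $\one_Sa\in Y$ and $\one_{\Omega_0}k\in Y$. So $a$ vanishes on $S\setminus\Omega_0$, and $(K_L)_{\Omega_0}=(A+K_M)_{\Omega_0}\subset Y$. As $Y$ is linear, \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (ii). Both projections act separately on the three spaces $X_{\Omega_j}$. On $X_{\Omega_1}$ and $X_{\Omega_2}$ the identity~(i) is trivial. On $X_{\Omega_0}$ it follows from Lemma~\ref{lem:sum}, because the kernel of $P_L$ is a linear subspace there.

Assume (i), and take $\Omega_0$ from Lemma~\ref{lem:large} or Lemma~\ref{lem:small}. By~\eqref{eq:goal}, $\Omega_0$ splits $L$ and $(K_L)_{\Omega_0}=(\spn K_L)_{\Omega_0}$. So $P_L$ is linear on $X_{\Omega_0}$. For $a\in A$, the function $\one_Sa=\one_{\Omega_0}a$ lies in $M$ and in $K_L$, hence in $A$. Therefore $(K_L)_S=A_S+K_M\subset K_L$, which means that $S$ splits $L$. It follows that $\Omega_1=S\setminus\Omega_0$ and $\Omega_2=\Omega\setminus S$ split $L$ as well. From $M=L+A$ and $A_{\Omega_1}=\{0\}$ we get $M_{\Omega_1}=L_{\Omega_1}\subset M$, and we already know that $X_{\Omega_2}\subset M$. Thus $\Omega_1$ and $\Omega_2$, and with them $\Omega_0$, split $M$.
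\end{proof}

\section{Sets of positive measure and linearity of the metric projection in $\ell_p^n$}

In this section $\Omega=\{1,\dots,n\}$ and $X=\ell_p^n$. Sets of positive measure are Lebesgue measurable subsets of $X$, or of the subspace in question. Products and powers of vectors are taken entrywise, and powers of a vector are set to zero outside its support.

\begin{lemma}\label{lem:chart}
Let $M\subset X$ be a subspace, $V=M^\perp$ and $V^\circ=\{v\in V\colon\supp v=\supp V\}$. The homeomorphism
\[
\Psi_M\colon M\times V\to X,\qquad(m,v)\mapsto m+\psi(v),
\]
restricts to a real analytic diffeomorphism of $M\times V^\circ$ onto an open set $O_M$ whose complement is null. The map $P_M$ is analytic on $O_M$, and at $m+\psi(v)\in O_M$ the derivative of $\Id-P_M$ has range $|v|^{q-2}V$.
\end{lemma}

\begin{proof}
The inverse of $\Psi_M$ is the continuous map $x\mapsto(P_Mx,\phi(x-P_Mx))$. On the open set $M\times V^\circ$ the map $\Psi_M$ is analytic, with derivative
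\[
(m',v')\mapsto m'+(q-1)|v|^{q-2}v'.
\]
If this vector is zero, pairing it with $v'$ gives $\sum_i|v_i|^{q-2}(v_i')^2=0$, so $v'=0$ and $m'=0$. The inverse function theorem now gives all assertions except the one on the complement. This complement is the union, over the proper subsets $E$ of $\supp V$, of the images of $M\times\{v\in V\colon\supp v=E\}$. Each of these sets is open in a linear space of dimension less than $n$, and the restriction of $\Psi_M$ to it is analytic. So its image is null.
\end{proof}

We say that $P_L$ \emph{factors through $P_M$ on $G$} if $x,y\in G$ and $P_Mx=P_My$ imply $P_Lx=P_Ly$. This is the case, for instance, if $P_LP_M=P_L$ on $G$.

\begin{theorem}\label{thm:local}
For subspaces $L\subset M$ of $X=\ell_p^n$ the following three conditions are equivalent.
\begin{enumerate}[(i)]
\item $P_LP_M=P_L$.
\item $P_L$ factors through $P_M$ on a set of positive measure.
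\item There is a partition $\Omega=\Omega_0\cup\Omega_1\cup\Omega_2$ into sets splitting both $L$ and $M$ such that $L_{\Omega_0}$ is spanned by vectors with at most two nonzero entries, $M_{\Omega_1}=L_{\Omega_1}$ and $M_{\Omega_2}=X_{\Omega_2}$.
\end{enumerate}
\end{theorem}

The second step of the proof uses the idea of A.~Terracini's lemma~\cite{Terracini}: the tangent space to a sum of two cones does not change when one summand is rescaled.

\begin{proof}
Clearly (i) implies (ii). Next, $\phi(x)$ annihilates $\alpha e_i+\beta e_j$ if and only if $\psi(\alpha)x_i+\psi(\beta)x_j=0$. The kernel of the metric projection onto a span of such vectors is thus given by linear equations. So (iii) implies (i) by Theorem~\ref{thm:main}.

Now assume that $P_L$ factors through $P_M$ on a set $G$ of positive measure. We may suppose $\{0\}\neq M\neq X$, since otherwise (iii) is trivial. Put $V=M^\perp$ and $W=L^\perp$.

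\emph{Step 1. Passage to an open set.}
By Lemma~\ref{lem:chart} there are open balls $B_1\subset M$ and $B_2\subset V^\circ$ such that $\Psi_M(B_1\times B_2)\subset O_L$ and such that $\Psi_M^{-1}(G)\cap(B_1\times B_2)$ has positive measure. The map $\Lambda(m,v)=P_L(m+\psi(v))$ is analytic on $B_1\times B_2$. Recall that an analytic function on a ball vanishes identically if its zero set has positive measure. By Fubini's theorem and (ii), for all $m$ in a subset of $B_1$ of positive measure, $\Lambda(m,\cdot)$ is constant on a set of positive measure, and hence on $B_2$. Applying the same principle to $\Lambda(\cdot,v)-\Lambda(\cdot,v')$ shows that $\Lambda$ does not depend on $v$ at all. Therefore
\[
x(m,v):=(\Id-P_L)\Psi_M(m,v)=a(m)+\psi(v)\qquad\text{on }B_1\times B_2,
\]
where $a\colon B_1\to M$ is analytic and $m-a(m)\in L$. The support of $x(m,v)$ is $T:=\supp W$. Since $\Psi_L$ and $\Psi_M$ are homeomorphisms, the vectors $\phi(x(m,v))$ fill a nonempty open subset of $W$.

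\emph{Step 2. A multiplier of $W$.}
We compute the range of the derivative of $x(\cdot,\cdot)$ from both expressions above. By Lemma~\ref{lem:chart} and $(p-1)(q-2)=2-p$,
\[
|x(m,v)|^{2-p}\,W=Da(m)M+|v|^{q-2}V .
\]
Fix $(m,v)$ and abbreviate $x=x(m,v)$, $k=\psi(v)$. For small $|t|$ replace $v$ by $(1+t)^{p-1}v$. The right-hand side does not change, while $x$ becomes $x+tk$. Hence
\[
|1+tk/x|^{2-p}\,W=W,
\]
where $k/x$ is regarded as a function on $T$. Differentiating at $t=0$ and using $p\neq2$, we obtain $(k/x)W\subset W$. Then $W$ is invariant under multiplication by every polynomial in $k/x$, so the level sets of $k/x$ split $L$.

\emph{Step 3. The partition.}
The minimal nonempty sets which split $L$ form a partition of $\Omega$. Let $E$ be one of them. If $E$ does not meet $\supp V$, then $X_E\subset M$, and we put $E$ into $\Omega_2$.

Suppose that $E$ meets $\supp V$. Since $\supp V\subset T$ and $T$ splits $L$, we have $E\subset T$. By Step~2, the quotient $\psi(v)/x(m,v)$ is constant on $E$. The constant is not zero, because $\supp v=\supp V$. Thus
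\begin{equation}\label{eq:parallel}
\one_Ex(m,v)\text{ and }\one_Ea(m)\text{ are multiples of }\one_E\psi(v)\quad\text{for all }(m,v)\in B_1\times B_2.
\end{equation}
If $\one_Ea(m)=0$ for all $m\in B_1$, then $\one_Em\in L_E$ for all $m\in B_1$. So $M_E=L_E$, and we put $E$ into $\Omega_1$. Otherwise choose $m_0\in B_1$ with $u=\one_Ea(m_0)\neq0$. By~\eqref{eq:parallel}, all vectors $\one_E\psi(v)$, $v\in B_2$, are multiples of $u$, and then so are all vectors $\one_Ex(m,v)$. Since the vectors $\phi(x(m,v))$ span $W$, we conclude that $W_E=\R\phi(u)$. Hence $L_E$ is a hyperplane in $X_E$, and we put $E$ into $\Omega_0$.

A hyperplane with normal vector $w$, where $w_j\neq0$, is spanned by the vectors $w_je_i-w_ie_j$. So $L_{\Omega_0}$ has the required form. The three sets split $L$ by construction. They split $M$ because $M_{\Omega_1}=L_{\Omega_1}\subset M$ and $X_{\Omega_2}\subset M$.
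\end{proof}

In the next result, the equivalence of (i) and (iv) is Theorem~3.5 of~\cite{BL}, which we have not used. The result follows from the special case of Theorem~\ref{thm:local} in which $M$ is a hyperplane.

\begin{corollary}\label{cor:linear}
For a subspace $L\subset\ell_p^n$ the following conditions are equivalent.
\begin{enumerate}[(i)]
\item $P_L$ is linear.
\item $P_L$ agrees with an affine map on a set of positive measure.
\item There are $k\in K_L$ with $\supp k=\supp K_L$ and a set $G$ of positive measure such that $P_Lx=P_Ly$ whenever $x,y\in G$ and $x-y\in\R k$.
\item $L$ is spanned by vectors with at most two nonzero entries.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume $L\neq X$. We have seen that (iv) implies (i), and (i) implies (ii). If (ii) holds, then by analyticity $P_L$ is affine on some ball $G\subset O_L$, with centre $y$, say. The vector $k=y-P_Ly$ has support $\supp K_L$, and $P_L(y+tk)=P_Ly$ for all $t$. So the linear part of $P_L|_G$ annihilates $k$, which gives (iii).

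Assume (iii) and let $M\supset L$ be the hyperplane with normal vector $\phi(k)$. Then $K_M=\R k$, so $P_L$ factors through $P_M$ on $G$. Take a partition as in Theorem~\ref{thm:local}. The space $L_{\Omega_1}=M_{\Omega_1}$ has codimension at most one in $X_{\Omega_1}$. The set $\Omega_2$ is disjoint from $\supp k=\supp L^\perp$, so $L_{\Omega_2}=X_{\Omega_2}$. Hence all three summands of $L$ satisfy (iv).
\end{proof}

\section{Alternating projections in $L_p$ and random subspaces of $\ell_p^n$}

Let $M$ and $N$ be closed subspaces of $X=L_p(\mu)$ and let $L=M\cap N$. The sequence~\eqref{eq:orbit} depends on $x$ only through $P_Nx$. Consequently
\begin{equation}\label{eq:factor}
P_L\text{ factors through }P_N\text{ on }G_{M,N},
\end{equation}
and in particular $G_{M,N}=X$ implies $P_LP_N=P_L$. For the opposite direction we use the following lemma. Its argument goes back to W.~Stiles~\cite{Stiles}, compare also~\cite{AS} and~\cite[Section~2]{BL}, and we give it in the form needed here.

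\begin{lemma}\label{lem:conv}
If $M+N$ is closed and $P_LP_M=P_LP_N=P_L$, then $G_{M,N}=G_{N,M}=X$.
\end{lemma}

\begin{proof}
We claim that there is $\theta<1$ with $d(P_Nx,M)\leq\theta\,d(x,N)$ for all $x\in M$. Otherwise there are $x_j\in M$ such that, with $y_j=P_Nx_j$, the vectors
\[
u_j=y_j-x_j\in K_N\qquad\text{and}\qquad u_j'=y_j-P_My_j\in K_M
\]
satisfy $\|u_j'\|\leq\|u_j\|=1$ and $\|u_j'\|\to1$. Their midpoint has norm at least $d(y_j,M)=\|u_j'\|$. By uniform convexity $u_j-u_j'\to0$, and so $\phi(u_j)-\phi(u_j')\to0$. Since $M+N$ is closed, the open mapping theorem allows us to write $u_j=m_j+n_j$ with $n_j\in N$ and a bounded sequence $m_j\in M$. This leads to the contradiction
\[
1=\langle u_j,\phi(u_j)\rangle=\langle m_j,\phi(u_j)-\phi(u_j')\rangle\to0 .
\]
The same claim holds with $M$ and $N$ exchanged. Hence the steps of~\eqref{eq:orbit} decrease geometrically, and the sequence has a limit $z\in L$. By assumption $P_L$ takes the value $P_Lx$ at all of its terms, so $z=P_Lz=P_Lx$. The other order is symmetric.
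\end{proof}

\begin{theorem}\label{thm:alt}
If $G_{M,N}=G_{N,M}=X$, then there is a partition $\Omega=D_0\cup D_1\cup D_2\cup D_3$ into sets splitting both $M$ and $N$ such that
\begin{equation}\label{eq:four}
P_L\text{ is linear on }X_{D_0},\qquad M_{D_1}=N_{D_1},\qquad M_{D_2}=X_{D_2},\qquad N_{D_3}=X_{D_3}.
\end{equation}
The converse holds whenever $M+N$ is closed.
\end{theorem}

\begin{proof}
If $G_{M,N}=G_{N,M}=X$, then $P_LP_M=P_LP_N=P_L$. Theorem~\ref{thm:main} gives partitions $(\Omega_j)$ for $L\subset M$ and $(\Omega_j')$ for $L\subset N$. The sets
\[
D_0=\Omega_0\cup\Omega_0',\qquad D_1=\Omega_1\cap\Omega_1',\qquad D_2=\Omega_2\setminus\Omega_0',\qquad D_3=\Omega_1\cap\Omega_2'
\]
form a partition of $\Omega$, split $L$ and satisfy~\eqref{eq:four}. A set $E$ which splits $L$ and is disjoint from $\Omega_0$ also splits $M$, because $M_E\subset L_{E\cap\Omega_1}+X_{\Omega_2}\subset M$. The same is true for $N$ and $\Omega_0'$. So $D_1$, $D_2$, $D_3$, and hence $D_0$, split both subspaces.

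Conversely, if $E$ splits $M$ and $N$, then it splits $L$ and $L_E=M_E\cap N_E$. Given~\eqref{eq:four}, condition~(ii) of Theorem~\ref{thm:main} therefore holds for $M$ with the partition $(D_0,D_1\cup D_3,D_2)$ and for $N$ with the partition $(D_0,D_1\cup D_2,D_3)$. It remains to apply Lemma~\ref{lem:conv}.
\end{proof}

Outside $D_0$ the sequence~\eqref{eq:orbit} is constant from its second term on. Thus the linearity of $P_{M\cap N}$, which was shown to be sufficient in~\cite[Corollary~2.10]{BL}, is also necessary once these trivial summands are removed.

\begin{corollary}\label{cor:dichotomy}
For subspaces $M$ and $N$ of $X=\ell_p^n$ the following conditions are equivalent.
\begin{enumerate}[(i)]
\item $G_{M,N}=G_{N,M}=X$.
\item Both $G_{M,N}$ and $G_{N,M}$ have positive measure.
\item There is a partition as in Theorem~\ref{thm:alt} in which $L_{D_0}$ is spanned by vectors with at most two nonzero entries.
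\end{enumerate}
In particular, $G_{M,N}\cap G_{N,M}$ is either the whole space or a closed null set.
\end{corollary}

\begin{proof}
By~\cite[Theorem~2.2]{BL}, the limit of~\eqref{eq:orbit} exists and depends continuously on $x$, so both sets are closed. If (ii) holds, then~\eqref{eq:factor} and Theorem~\ref{thm:local} give $P_LP_M=P_LP_N=P_L$, and (i) follows from Lemma~\ref{lem:conv}. The converse is trivial. Conditions (i) and (iii) are equivalent by Theorem~\ref{thm:alt} and Corollary~\ref{cor:linear}.
\end{proof}

So the behaviour found in~\cite[Example~2.8]{BL} cannot occur in $\ell_p^n$. It is essential here that both orders are considered.

\begin{example}
We give subspaces of $\ell_{3/2}^5$ for which both $G_{M,N}$ and its complement have interior points. Here $\psi(t)=t|t|$. Write $\R^5=\R^2\oplus\R^3$, define linear maps by
\[
U(s,t)=(\sqrt5s+t,\ \sqrt5s-t),\qquad T(s,t)=(s+t,\ s-t,\ 2s),
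\]
and let $M=\{(x',x'')\colon U^*x'+T^*x''=0\}$ and $N=\{0\}\oplus\R^3$. Then $L=\R(0,0,1,1,-1)$ and $P_N(x',x'')=(0,x'')$. With $\xi$ running through $\R^2$, we have
\[
K_M=\{(\psi(U\xi),\psi(T\xi))\}\qquad\text{and}\qquad K_L=\R^2\times\{\psi(T\xi)\}.
\]

If $\xi=(s,t)$ with $s>|t|$, then
\[
U^*\psi(U\xi)=\sqrt5\,(10s^2+2t^2,\,4st)=\sqrt5\,T^*\psi(T\xi).
\]
For $y=(0,(1+\sqrt5)\psi(T\xi))$ this gives $P_My=(-\psi(U\xi),\sqrt5\,\psi(T\xi))$, and hence $P_NP_My=\frac{\sqrt5}{1+\sqrt5}\,y$. Since $P_M$ and $P_N$ are homogeneous and commute with translations by elements of $L$, the set $G_{M,N}$ contains
\[
L+\big(\R^2\times\{\psi(T(s,t))\colon s>|t|\}\big),
\]
which is open by Lemma~\ref{lem:chart}.

Now take $\xi=(1,3)$, so that $U^*\psi(U\xi)=(60,28)$ and $\psi(T\xi)=(16,-4,4)$. For every $r\in\R$ the vector $m_r=(-\psi(U\xi),28-r,-r,16+r)$ lies in $M$, and it is the metric projection onto $M$ of $y_r=(0,0,44-r,-4-r,20+r)\in N$. We have $m_r\in K_L$, respectively $y_r\in K_L$, if and only if $r$ is a zero of
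\[
\phi(28-r)-\phi(r)-\phi(16+r),\qquad\text{respectively}\qquad\phi(44-r)-\phi(4+r)-\phi(20+r).
\]
Both functions decrease strictly from $\infty$ to $-\infty$. At $r=1$ the first is $\sqrt{27}-1-\sqrt{17}>0$ and the second is $\sqrt{43}-\sqrt5-\sqrt{21}<0$. So for some $r>1$ we have $P_Lm_r=0\neq P_Ly_r$. As $m_r=P_MP_Ny_r$, the sequences~\eqref{eq:orbit} for $y_r$ and $m_r$ have the same limit. Hence one of these two points lies outside the closed set $G_{M,N}$.
\end{example}

We finish with random subspaces, chosen according to the rotation invariant probability measure on the subspaces of a given dimension. For two planes in $\ell_p^3$, Proposition~4.2 of~\cite{BL} says that $P_{M\cap N}$ is almost surely nonlinear. The following statement concerns the method itself and covers all dimensions.

\begin{proposition}
Let $M$ and $N$ be independent random subspaces of $X=\ell_p^n$ of dimensions $r,s<n$. If $r+s\leq n$, then almost surely $G_{M,N}=G_{N,M}=X$. If $r+s>n$, then almost surely both $G_{M,N}$ and $G_{N,M}$ are null sets.
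\end{proposition}

\begin{proof}
If $r+s\leq n$, then almost surely $L=\{0\}$, and Lemma~\ref{lem:conv} applies. Otherwise $L$ almost surely has dimension $d=r+s-n$, where $1\leq d\leq n-2$, and its distribution is rotation invariant. So $L$ is distributed like the range of a standard Gaussian $n\times d$ matrix, all of whose maximal minors are almost surely nonzero. That is, almost surely the map $l\mapsto\one_Il$ is an isomorphism from $L$ onto $X_I$ for every $I\subset\Omega$ with $d$ elements.

Assume that this is the case. If $E$ splits $L$, then $|E\cap I|=\dim L_E$ for all such $I$. Since $0<d<n$, this forces $E=\emptyset$ or $E=\Omega$. Moreover, every nonzero vector of $L$ has at least $n-d+1\geq3$ nonzero entries, and $L\neq N\neq X$. So condition~(iii) of Theorem~\ref{thm:local} fails for $L\subset N$, and $G_{M,N}$ is null by~\eqref{eq:factor}. By symmetry, $G_{N,M}$ is null as well.
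\end{proof}

\end{document}
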